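# TWO UNEQUALLY WEIGHTED SIGMOID NEURONS ARE HARD TO LEARN FROM NOISY OUTPUTS UNDER ARBITRARY INPUTS, ASSUMING NOISY XOR IS HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the computational cost of prediction in well-specified nonlinear regression when several hidden units feed one noisy output. The basic example is

$$\mathbb P(y=1\mid\phi)=\tfrac23F(\theta_1^\top\phi)+\tfrac13F(\theta_2^\top\phi),$$

where $F$ is the logistic function, the input distribution is arbitrary, and norms may be polynomial in the dimension $d$. Assuming that random noisy XOR equations are pseudorandom, we prove that no polynomial-time algorithm has expected cumulative squared prediction error $\mathrm{poly}(d)\,n^{1-\varepsilon}$ over $n$ rounds, for any $\varepsilon>0$. This holds whatever the form of the predictor, although $O(d\log(dn))$ is attainable with unlimited computation. With independent Gaussian output noise, we exclude $\mathrm{poly}(d)\,n^{1/2-\varepsilon}$. Both results extend to two saturated channels, to a five-class softmax with merged labels, and to three ReLUs with inputs and weights of norm at most one. For binary outputs and polynomial norms, we also prove an unconditional statistical-query lower bound.

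## 1 INTRODUCTION

Predictors are often trained on data whose distribution the designer cannot choose. For linear stochastic regression, least squares copes with such data at polynomial cost and with logarithmic cumulative error (Lai and Wei, 1982). A long-standing aim of online learning and system identification is a comparable theory for nonlinear models, and ultimately for neural networks.

Recent work has made progress under convexity-like conditions. Liu et al. (2026) analyze gradient methods under a weak convexity condition, and Zhang et al. (2026) treat strongly monotone links. Anonymous (2027), the starting point of this paper, proves a logarithmic bound for a Newton-type method on multi-output models, including saturated and softmax observations. That result needs a positive definite Jacobian, so each linear index has its own output. Relaxing its curvature conditions is left open. We consider the smallest step toward a hidden layer: keep those nonlinear channels, but observe only a fixed combination of them.

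Existing algorithms come close to this setting. One monotone Lipschitz neuron is efficiently learnable under every bounded input distribution (Kakade et al., 2011). So is a softmax whose classes are all observed (Foster et al., 2018). Sums of sigmoids are learnable when inputs and weights have norm at most one (Goel and Klivans, 2019). Fixed-size ReLU networks are learnable under Gaussian inputs (Chen et al., 2021).

Existing lower bounds do not reach it, for one of four reasons.

- They force the learner to output a network of the same form (Blum and Rivest, 1992; Doron-Arad et al., 2026).
- They let the number of neurons tend to infinity (Daniely and Vardi, 2021; Tiegel, 2024). These closest results hold even without noise.
- They allow noise that shifts the conditional mean away from the model (Goel et al., 2017; Diakonikolas and Kane, 2022).
- They use a periodic activation (Song et al., 2021).

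To our knowledge, no superpolynomial lower bound against general algorithms was known for a well-specified sigmoid or ReLU network of fixed size. Our contributions are the following.

- Under a noisy XOR assumption, we prove that two unequally weighted sigmoid neurons with binary outputs cannot be learned in polynomial time, for arbitrary input distributions and polynomial norms. One neuron can be, so two is the smallest hard width.
- We derive this from a general criterion on the link, which also covers saturated channels, merged softmax classes and three ReLUs. Under the same assumption, the criterion excludes error $\mathrm{poly}(d)\,n^{1/2-\varepsilon}$ for independent Gaussian noise of any fixed positive variance.
- For binary outputs, we prove a superpolynomial statistical-query lower bound that needs no complexity assumption.

Several ingredients are borrowed. Symmetrization and dual certificates for polynomial sign representation come from Minsky and Papert (1969) and O'Donnell and Servedio (2010). Planted distributions without low-order correlations are studied by Feldman et al. (2015), and our encoding of constraints as inputs follows Daniely (2016). Exploiting label noise to match moments is also central to Diakonikolas and Kane (2022). The new step uses saturation to confine the signal to a subcube, on which a pseudorandom input distribution can be shaped at will.

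Section 2 gives the model, assumptions and examples. Section 3 constructs the hard instances, Section 4 states the results, and Section 5 concludes. Proofs are in the appendices.

## 2 PROBLEM SETUP

### 2.1 MODELS AND ASSUMPTIONS

Fix a known link $f:\mathbb R^m\to\mathbb R$ and consider

$$\mathbb E[y_{k+1}\mid\mathcal F_k]=f(\Theta^{*\top}\phi_k),\qquad k\ge0,\tag{1}$$

where $\Theta^*\in\mathbb R^{d\times m}$ and $\mathcal F_k$ is generated by the past data and $\phi_k$.

An *instance of size $d$* consists of a parameter with $\|\Theta^*\|_F\le d$ and a distribution on $\{-1,0,1\}^d$ under which $f(\Theta^{*\top}\phi)\in[0,1]$. Both are unknown, and the regressors are drawn independently from this distribution. Lower bounds for these instances also apply when dependent data are allowed. We consider two observation models.

- **Binary outputs:** $y_{k+1}\in\{0,1\}$, with conditional mean (1).
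- **Gaussian outputs:** $y_{k+1}=f(\Theta^{*\top}\phi_k)+e_{k+1}$, with independent $\mathcal N(0,\sigma^2)$ noise and fixed $\sigma>0$.

A *polynomial-time learner* is given $d$ and $n$. It computes each prediction $\hat y_{k+1}$ from the past data and $\phi_k$, in total time polynomial in $d$ and $n$. It may randomize, store all data, and use predictors of any form. It reads real outputs to polynomially many bits. Its cumulative prediction error is

$$R_n=\sum_{k=0}^{n-1}\big(\hat y_{k+1}-f(\Theta^{*\top}\phi_k)\big)^2.\tag{2}$$

Write $W=[-1,1]^2$.

**Assumption 1 (Link).** *There exist $c\in(0,1)$, $g\in\mathbb R^m$, $C_0>0$, a continuous function $h:W\to\mathbb R$, and affine maps $A_\delta:\mathbb R^2\to\mathbb R^m$ for all small $\delta>0$, with the following properties.*

1. *For each $w\in W$, $\|A_\delta w\|\le C_0\log(1/\delta)$, and*
$$h_\delta(w):=\frac{f(A_\delta w)-c}{\delta}\longrightarrow h(w)\quad\text{as }\delta\to0.$$
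2. *For each $w\in W$ and $t\ge0$, $|f(A_\delta w+tg)-c|\le\delta^{-C_0}e^{-t}$.*
3. *The zero set of $h$ has measure zero, and no nonzero polynomial $p$ satisfies $ph\ge0$ on $W$.*

**Remark 1.** Part 2 says that $f$ saturates at the level $c$. Parts 1 and 3 say that elsewhere $f$ crosses the same level, in a way that no polynomial can follow.

A *literal* is one of the $2D$ signed coordinate vectors of $\mathbb R^D$. Its value under a secret $s\in\{\pm1\}^D$ is its inner product with $s$. An *equation* consists of $K$ independent uniform literals $\ell_1,\dots,\ell_K$ and a label $\zeta\in\{\pm1\}$. In the *planted* case,

$$\mathbb E[\zeta\mid\ell_1,\dots,\ell_K]=\rho\prod_{i=1}^K\langle s,\ell_i\rangle,\tag{3}$$

and equations are independent given one uniform secret $s$. In the *null* case, the labels are independent uniform signs.

**Assumption 2 (Noisy XOR).** *For every $\gamma>0$ there exist $K\ge2$ and $\rho\in(0,1)$ such that no polynomial-size randomized circuit family distinguishes $\lceil D^\gamma\rceil$ planted equations from null equations with advantage $1/2$ for all large $D$.*

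**Remark 2.** This is a weak form of the sparse learning-parity-with-noise assumption, which goes back to Feige (2002) and Alekhnovich (2003). The usual conjecture asserts hardness up to about $D^{K/2}$ equations at every constant noise rate. We need only some arity and some noise rate for each $\gamma$.

### 2.2 EXAMPLES

Appendix B verifies Assumption 1 for the following links.

**Example 1 (Two saturating neurons).** For any fixed $a\in(1/2,1)$, let

$$f(z)=aF(z_1)+(1-a)F(z_2).$$

Here $F$ may be the logistic function, the normal distribution function $\Phi$, the saturation $S(z)=\min\{1,\max\{0,z\}\}$, or $\mathbb E\,S(z+e)$ with $e\sim\mathcal N(0,1)$. The last choice is the saturated-observation predictor of Anonymous (2027). With the first choice and binary outputs, the model is a mixture of two logistic regressions.

**Example 2 (Three rectifying neurons).** Let

$$f(z)=\tfrac12+F(z_1)+F(z_2)-F(z_3),$$

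where $F(z)$ is the ReLU $z_+$, the softplus $\log(1+e^z)$, the SiLU $z/(1+e^{-z})$, or the GELU $z\Phi(z)$.

**Example 3 (Softmax with merged labels).** A class is drawn from a five-class softmax, and we observe only whether it is among the first three:

$$f(z)=\frac{e^{z_1}+e^{z_2}+e^{z_3}}{1+e^{z_1}+e^{z_2}+e^{z_3}+e^{z_4}}.$$

## 3 CONSTRUCTION OF HARD INSTANCES

The indices will be affine functions of a constant number of hidden bits. Outside one subcube, the network is saturated and its output is essentially pure noise. Inside the subcube, we weight the inputs so that the signal is uncorrelated with every low-degree polynomial. The weighting is imposed through long parities, so the inputs do not reveal the subcube.

Fix $K\ge2$ and $\rho\in(0,1)$. Densities on finite sets are taken relative to the uniform distribution. For a function on a cube, write

$$G(x)=\sum_T\widehat G(T)\chi_T(x),\qquad \chi_T(x)=\prod_{i\in T}x_i,\qquad \|\widehat G\|_1=\sum_T|\widehat G(T)|.$$

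We say that $G$ has *order at least $j$* if $\widehat G(T)=0$ whenever $|T|<j$. Implied constants never depend on $D$, $s$ or $\delta$.

**Signal.** Lemma 1 in Appendix A gives an integer $r$, an affine map $w$ sending $\{\pm1\}^r$ into $W$, and a function $\psi$ of order at least $K^2$ such that

$$\psi(b)\,h(w(b))>0\qquad\text{for all }b\in\{\pm1\}^r.\tag{4}$$

The hidden vector $x\in\{\pm1\}^\kappa$ consists of $b$ and auxiliary bits $x_{ijl}$, with $1\le i\le r$, $1\le j\le J$ and $1\le l\le K-1$. The constant $J$ is chosen below. Let $V(x)$ count the auxiliary bits equal to $-1$, and let $\Sigma=\{V=0\}$. Define

$$z(x)=A_\delta w(b)+tV(x)g,\qquad \bar f(x)=c+\delta\,\mathbf 1_\Sigma(x)\,h_\delta(w(b)).\tag{5}$$

The map $z$ is affine in $x$. By Assumption 1,

$$|f(z(x))-\bar f(x)|\le\Delta:=\delta^{-C_0}e^{-t}.\tag{6}$$

**Input distribution.** For $\beta\in\{\pm1\}^r$ and a probability vector $\omega$ on $\{\pm1\}^r$, put

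$$\mu_\beta(x)=\prod_{i,j}\Big(1+\rho\beta_ib_i\prod_lx_{ijl}\Big),\qquad \mu=\frac12+\frac12\sum_\beta\omega_\beta\mu_\beta.\tag{7}$$

Lemma 2 chooses $J$, $\omega$ and $\lambda_\delta>0$ so that

$$H(x):=\mu(x)\big(\bar f(x)-c\big)=\delta\lambda_\delta\,\psi(b)\,\mathbf 1_\Sigma(x).\tag{8}$$

Since $\mathbf 1_\Sigma$ involves only auxiliary bits, $H$ has order at least $K^2$. Set $\alpha=2\rho^{-\kappa}\|\widehat H\|_1$.

**Regressors.** Let $d=\kappa D+1$ and $t=\log^2d$. A regressor is $\phi=(1,\ell_1,\dots,\ell_\kappa)$, where the $\ell_i$ are literals, and its hidden bits are $x_i=\langle s,\ell_i\rangle$. The tuple of literals has density $\mu(x)$.

Because $z$ is affine, there is a matrix $\Theta^*$, depending on $s$, with $\Theta^{*\top}\phi=z(x)$. If $1/\delta$ is at most polynomial in $d$, its entries are $O(\log^2d)$ and $\Delta$ is smaller than every power of $1/d$. For small $\delta$ and large $D$, this is therefore an instance of size $d$.

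Algorithm 1 simulates this instance without knowing $s$. To *fetch* an equation means to read fresh equations until one has the stated property.

> **Algorithm 1: One regression sample from noisy XOR equations**
>
> **Require:** a stream of equations and a literal $\ell^\circ$.
>
> 1. Toss a fair coin.
> 2. **If heads:**
>    - Draw $\beta\sim\omega$, and draw uniform literals for the positions $b_1,\dots,b_r$.
>    - For each $(i,j)$, fetch an equation with label $\beta_i$ whose first literal is the one in position $b_i$. Put its other literals in the positions $(i,j,l)$, $1\le l\le K-1$.
>    - Let $\xi$ be a fresh uniform sign.
> 3. **If tails:**
>    - Draw $T$ with probability $|\widehat H(T)|/\|\widehat H\|_1$. Write $|T|=n_1K+n_2(K-1)$ with integers $n_1,n_2\ge0$, which is possible because $|T|\ge K^2$.
>    - Read $n_1$ equations. Fetch $n_2$ more with first literal $\ell^\circ$, and delete that literal from each.
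>    - Put the resulting $|T|$ literals in the positions $T$, and fill the other positions uniformly.
>    - Let $\xi$ be the product of the $n_1+n_2$ labels, the sign of $\widehat H(T)$, and an independent sign with mean $\rho^{\kappa-n_1-n_2}$.
> 4. Return $\phi$, $\xi$ and $y$. For binary outputs, draw $y\sim\mathrm{Bernoulli}(c+\alpha\xi)$. For Gaussian outputs, draw $y\sim\mathcal N(c+\alpha\xi,\sigma^2)$.

## 4 THEORETICAL RESULTS

We first state the computational lower bounds and then the unconditional one. The three theorems apply to every link in Examples 1–3.

**Theorem 1 (Binary outputs).** *Under Assumptions 1 and 2, for any constants $C,\varepsilon>0$, no polynomial-time learner satisfies*

$$\mathbb ER_n\le d^Cn^{1-\varepsilon}$$

*for all $d\ge2$, all $n$, and all instances of size $d$ with binary outputs.*

**Corollary 1 (Batch learning).** *Under Assumptions 1 and 2, no algorithm running in time $\mathrm{poly}(d,1/\varepsilon)$ returns an efficiently computable predictor with expected squared error at most $\varepsilon$ from the conditional mean, for every $\varepsilon>0$ and every instance with binary outputs.*

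**Theorem 2 (Gaussian outputs).** *Under Assumptions 1 and 2, for any constants $\sigma,C,\varepsilon>0$, no polynomial-time learner satisfies*

$$\mathbb ER_n\le d^Cn^{1/2-\varepsilon}$$

*for all $d\ge2$, all $n$, and all instances of size $d$ with Gaussian outputs.*

**Corollary 2 (Unit norms).** *For the three-ReLU link, under Assumption 2, Theorems 1 and 2 remain true when the instances instead have i.i.d. regressors with $\|\phi_k\|\le1$ and parameters with $\|\Theta^*\|_F\le1$.*

A *statistical-query algorithm* (Kearns, 1998) accesses the data only through expectations of functions of $(\phi,y)$ with values in $[-1,1]$. Each answer may be wrong by at most a tolerance $\tau$. The running time is unrestricted.

**Theorem 3 (Statistical queries).** *Under Assumption 1 alone, for every $K\ge2$ there is $\varepsilon>0$ such that the following holds for infinitely many $d$. No algorithm making at most $d^{K/4}$ queries of tolerance $d^{-K/3}$ estimates the conditional mean within mean squared error $\varepsilon$, with probability at least $1/2$, on every instance of size $d$ with binary outputs.*

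**Remark 3.** The obstacle is computational. For Examples 1–3 with binary outputs, exponential weights on a parameter grid gives $\mathbb ER_n=O(d\log(dn))$ (Cesa-Bianchi and Lugosi, 2006). For one logistic neuron, or for Example 3 with all five labels observed, that order is attainable in polynomial time (Foster et al., 2018). By Pinsker's inequality, Theorem 1 also holds for the KL loss.

**Remark 4.** The results need output noise, and the hard input distribution depends on the parameter. They do not exclude an asymptotic $O(\log n)$ bound whose constant or starting time is superpolynomial in $d$. Except in Corollary 2, the weight norms grow with $d$. For logistic neurons, Theorem 1 cannot hold at unit norms, by Goel and Klivans (2019).

## 5 CONCLUSION

Assuming noisy XOR is hard, two saturating channels that are easy to learn separately become hard when only an unequally weighted, noisy sum is observed. For arbitrary inputs and polynomial norms, efficient online learning therefore cannot extend to all networks of even the smallest hidden width. Our argument leaves open two equally weighted sigmoids, two ReLUs, noiseless outputs, and the optimal exponent under Gaussian noise.

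## REFERENCES

M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.

Anonymous. Online Newton learning for multi-output nonlinear models under non-i.i.d. data. Under review, *ICLR*, 2027.

A. Blum and R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 1992.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

S. Chen, A. Klivans, and R. Meka. Learning deep ReLU networks is fixed-parameter tractable. *FOCS*, 2021.

A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.

I. Diakonikolas and D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*, 2022.

I. Doron-Arad, I. Mehalel, and E. Mossel. Online realizable regression and applications for ReLU networks. arXiv:2602.19172, 2026.

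U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.

V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *STOC*, 2015.

D. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: The importance of being improper. *COLT*, 2018.

S. Goel, V. Kanade, A. Klivans, and J. Thaler. Reliably learning the ReLU in polynomial time. *COLT*, 2017.

S. Goel and A. Klivans. Learning neural networks with two nonlinear layers in polynomial time. *COLT*, 2019.

S. Kakade, A. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 1982.

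Y. Liu, X. Zheng, Z. Liu, and L. Guo. Gradient-based adaptive prediction and control for nonlinear dynamical systems. arXiv:2602.11899, 2026.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

R. O'Donnell and R. Servedio. New degree bounds for polynomial threshold functions. *Combinatorica*, 2010.

M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

E. Stiemke. Über positive Lösungen homogener linearer Gleichungen. *Mathematische Annalen*, 1915.

B. Szörényi. Characterizing statistical query learning: Simplified notions and proofs. *ALT*, 2009.

S. Tiegel. Improved hardness results for learning intersections of halfspaces. *COLT*, 2024.

L. Zhang, B. Wahlberg, and S. Zhang. Stochastic adaptive control for systems with nonlinear parameterization: Almost sure stability and tracking. arXiv:2604.06980, 2026.

## A PROOFS OF THE MAIN RESULTS

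Three lemmas justify the construction. Assumption 1 is in force throughout.

**Lemma 1.** *For every $K$, there exist $r$, an affine map $w$ sending $\{\pm1\}^r$ into $W$, and a function $\psi$ of order at least $K^2$ satisfying (4).*

**Proof.** For $Q\ge2$, let $r=2Q$ and

$$w(b)=\frac{Q-1}{Q^2}\Big(\sum_{i\le Q}b_i,\ \sum_{i>Q}b_i\Big)+o_Q,\qquad o_Q\in[-1/Q,1/Q]^2.$$

The image of the cube is a finite grid $W_Q\subset W$. The zero set of $h$ has measure zero, so we can choose $o_Q$ such that $h$ has no zero on $W_Q$.

We claim that, for large $Q$, no nonzero polynomial $p$ of degree below $K^2$ satisfies $ph\ge0$ on $W_Q$. Otherwise, take such polynomials along a sequence $Q\to\infty$, normalize their coefficient vectors, and pass to a convergent subsequence. The grids become dense and $h$ is continuous. The nonzero limit therefore satisfies $ph\ge0$ on $W$, contradicting Assumption 1.

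Fix such a $Q$. The vectors $(p(v)h(v))_{v\in W_Q}$ with $\deg p<K^2$ form a subspace containing no nonzero nonnegative vector. By Lemma 4(a) in Appendix B, there are weights $\pi_v>0$ with

$$\sum_{v\in W_Q}\pi_vh(v)p(v)=0\qquad\text{whenever }\deg p<K^2.\tag{9}$$

Let $N_v$ be the number of $b$ with $w(b)=v$, and set

$$\psi(b)=\frac{\pi_{w(b)}\,h(w(b))}{N_{w(b)}}.$$

Then (4) holds. Apply Lemma 4(b) to each half of $b$. It shows that the average of $\chi_T$ over $\{b:w(b)=v\}$ is a polynomial in $v$ of degree at most $|T|$. Hence (9) gives $\sum_b\psi(b)\chi_T(b)=0$ for $|T|<K^2$. ∎

**Lemma 2.** *There is an integer $J$ such that, for all small $\delta$, some probability vector $\omega$ satisfies (8), with $\lambda_\delta$ converging to a positive limit as $\delta\to0$. Moreover, $\mu$ is a density, $\mu-1$ has order at least $K$, and*

$$\alpha\asymp\delta,\qquad \mathbb E_\mu(\bar f-c)^2\asymp\delta^2.\tag{10}$$

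**Proof.** Expand the product in (7). Different factors use disjoint auxiliary bits. Thus a term using one parity has degree $K$, and a term using several has degree at least $2(K-1)\ge K$. Each $\mu_\beta$ is therefore a positive density with $\mu_\beta-1$ of order at least $K$. The same holds for $\mu$.

Define a $2^r\times2^r$ matrix by

$$M_{b\beta}=(1+\rho)^{-rJ}\Big(1+\prod_{i=1}^r(1+\rho\beta_ib_i)^J\Big).$$

For $x\in\Sigma$ we have $\mu(x)=\frac12(1+\rho)^{rJ}(M\omega)_b$. Every entry of $M-I$ has absolute value at most

$$(1+\rho)^{-rJ}+\Big(\frac{1-\rho}{1+\rho}\Big)^J,$$

so $M\to I$ as $J\to\infty$.

By (4), the vector $\nu_b=\psi(b)/h(w(b))$ is strictly positive. Fix $J$ so large that $M$ is invertible and $M^{-1}\nu$ is strictly positive. Put $\nu^\delta_b=\psi(b)/h_\delta(w(b))$. Since $\nu^\delta\to\nu$, the vector $M^{-1}\nu^\delta$ is strictly positive for small $\delta$. Let $Z_\delta$ be the sum of its entries, and set

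$$\omega=\frac{M^{-1}\nu^\delta}{Z_\delta},\qquad \lambda_\delta=\frac{(1+\rho)^{rJ}}{2Z_\delta}.$$

Then $\mu(x)=\lambda_\delta\nu_b^\delta$ on $\Sigma$, which gives (8) there. Both sides of (8) vanish off $\Sigma$. Also, $Z_\delta$ has a positive limit.

Finally, (8) gives $\|\widehat H\|_1=\delta\lambda_\delta\|\widehat\psi\|_1$. With $x$ uniform on the right, it also gives

$$\mathbb E_\mu(\bar f-c)^2=\delta^2\lambda_\delta\,\mathbb E\big[\mathbf 1_\Sigma(x)\psi(b)h_\delta(w(b))\big].$$

The last expectation has a positive limit by (4). This proves (10). ∎

**Lemma 3.** *Suppose that the equations are planted with secret $s$ and that $\langle s,\ell^\circ\rangle=1$. Then successive calls of Algorithm 1 are i.i.d., the literals have density $\mu(x)$, and*

$$c+\alpha\,\mathbb E[\xi\mid\phi]=\bar f(x).\tag{11}$$

*In the null case, for any $\ell^\circ$, the sign $\xi$ is uniform and independent of $\phi$ and of all earlier calls.*

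**Proof.** Each call uses fresh equations and fresh randomness, so the calls are i.i.d.

Consider heads. Condition an equation on having a given first literal of value $b_i$ and label $\beta_i$. By (3), its other literals have density $1+\rho\beta_ib_i\prod_lx_{ijl}$. Hence the literals and $\xi$ have joint density $\sum_\beta\omega_\beta\mu_\beta(x)$.

Consider tails. Given $T$, all retained literals are uniform, and each deleted literal has value one. Thus $\xi$ has conditional mean $\rho^\kappa\operatorname{sign}(\widehat H(T))\chi_T(x)$. Averaging over $T$, the joint density is $1+\xi\rho^\kappa H(x)/\|\widehat H\|_1$.

The average of the two densities is $\mu(x)+\xi H(x)/\alpha$. Together with (8), this proves the planted claims.

In the null case, $\xi$ is either a fresh sign or a product containing at least one uniform label that played no part in selecting the literals. ∎

**Proof of Theorems 1 and 2.** Suppose that a learner achieves the stated bound with constants $C$ and $\varepsilon$.

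*Step 1: Parameters.* Put $\gamma=(C+3)/\varepsilon+3$. Take $K$ and $\rho$ from Assumption 2, and apply Section 3. The constant $\kappa$ depends on $K$, but $d=\kappa D+1$ remains linear in $D$. Choose

$$n=\big\lceil d^{(C+3)/\varepsilon}\big\rceil,\qquad
\delta=\begin{cases}1/d&\text{for binary outputs},\\ n^{-1/4}/d&\text{for Gaussian outputs}.\end{cases}$$

In both cases, for every secret $s$, the learner's guarantee on the instance of Section 3 gives

$$\mathbb ER_n\le n\delta^2/d.\tag{12}$$

Set $\eta(x)=(\bar f(x)-c)/\alpha$. By (11), $|\eta|\le1$. By (10), there is a constant $\varepsilon_0>0$ with $\mathbb E_\mu\eta^2\ge\varepsilon_0$ for all large $D$.

*Step 2: The test.* Generate $(\phi_k,\xi_k,y_{k+1})$, $0\le k<n$, by Algorithm 1, and run the learner on the pairs $(\phi_k,y_{k+1})$. Let $\hat\eta_k$ be $(\hat y_{k+1}-c)/\alpha$ clipped to $[-1,1]$. Accept if

$$U_n:=\sum_{k<n}\xi_k\hat\eta_k\ge\varepsilon_0n/4.$$

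Run this test twice on fresh equations, taking $\ell^\circ$ to be the first coordinate vector and then its negative. Declare "planted" if either run accepts.

*Step 3: The null case.* By Lemma 3, $U_n$ is a sum of martingale differences bounded by one. Thus $\mathbb EU_n^2\le n$, and each run accepts with probability $O(1/n)$.

*Step 4: The planted case.* Fix $s$ and consider the run with $\langle s,\ell^\circ\rangle=1$. Its regressors have exactly the distribution of the instance. We compare the outputs.

For binary outputs, (11) shows that the simulated output is $\mathrm{Bernoulli}(\bar f(x))$ given $\phi$. By (6), the simulated and true streams are within total variation distance $n\Delta=o(1)$.

For Gaussian outputs, the simulated output is $\bar f(x)+X+e$, where $X=\alpha(\xi-\eta(x))$ and $e\sim\mathcal N(0,\sigma^2)$. Given $\phi$, the variable $X$ has mean zero and $|X|\le2\alpha$. Let $X'$ be a conditionally independent copy. The chi-square divergence from $\mathcal N(\bar f(x),\sigma^2)$ equals

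$$\mathbb E\big[e^{XX'/\sigma^2}\mid\phi\big]-1=O(\alpha^4),$$

because the linear term vanishes. The KL divergence over $n$ rounds is therefore $O(n\alpha^4)=O(d^{-4})$. Replacing $\bar f(x)$ by $f(z(x))$ costs at most $n\Delta/\sigma$ in total variation. Again the two streams are within distance $o(1)$.

Apply Markov's inequality to (12), and transfer the resulting event to the simulated stream. With probability $1-o(1)$, we obtain $R_n\le n\delta^2/\sqrt d$. Write $\eta_k$ for the value of $\eta$ in round $k$. Clipping does not increase the distance to $\eta_k$, so (6) and (10) give, on this event,

$$\sum_{k<n}(\hat\eta_k-\eta_k)^2\le\frac{2R_n+2n\Delta^2}{\alpha^2}=o(n).$$

Since $2\eta_k\hat\eta_k\ge\eta_k^2-(\hat\eta_k-\eta_k)^2$,

$$U_n\ge\sum_{k<n}(\xi_k-\eta_k)\hat\eta_k+\frac12\sum_{k<n}\eta_k^2-\frac12\sum_{k<n}(\hat\eta_k-\eta_k)^2.$$

By Lemma 3, the first sum is a martingale with variance at most $n$. The variables $\eta_k^2$ are i.i.d. and bounded, with mean at least $\varepsilon_0$. Chebyshev's inequality now gives $U_n\ge(\varepsilon_0/2-o(1))n$ with probability $1-o(1)$, so the run accepts.

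*Step 5: Resources.* Each call of Algorithm 1 selects at most $\kappa$ equations. In every fetch, a fresh equation qualifies with probability at least $1/(4D)$. Abort if a fetch needs more than $D^2$ reads. Over both runs, this has probability at most $2n\kappa e^{-D/4}=o(1)$. The number of equations read is at most

$$2n\kappa D^2=O(D^{\gamma-1})\le D^\gamma$$

for large $D$.

All computations take polynomial time. The real constants used do not depend on $s$ and can be built into the circuit to polynomially many bits. Sampling and computing at this precision changes the error probabilities by $o(1)$. We have obtained a polynomial-size distinguisher with advantage $1-o(1)$, contradicting Assumption 2. ∎

**Proof of Corollary 1.** Suppose that a batch learner uses at most $(d/\varepsilon)^C$ samples, where $C\ge1$. Run it on the first rounds with $\varepsilon=n^{-1/(2C)}$, predicting $1/2$ meanwhile, and use its predictor afterward. Then

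$$\mathbb ER_n\le d^C\sqrt n+n^{1-1/(2C)}\le d^{C+1}n^{1-1/(2C)},$$

which contradicts Theorem 1. ∎

**Proof of Corollary 2.** For ReLU, Appendix B uses $A_\delta(u,v)=\delta(u,1,1+v)$ and $g=-(1,1,1)$. Take $t=2\delta$ in (5). Off $\Sigma$, all three indices are then nonpositive, so $f(z(x))=\bar f(x)$ exactly.

All entries of $\Theta^*$ are now $O(\delta)$. As $\delta\le1/d$, we have $\|\Theta^*\|_F=o(1)$, while $\|\phi\|=\sqrt{\kappa+1}$. Divide the regressors by $\kappa+1$ and multiply the parameter by $\kappa+1$. Both norms are at most one for large $D$, and the preceding proof applies with $\Delta=0$. ∎

**Proof of Theorem 3.** We use the standard orthogonality argument (Szörényi, 2009). Apply Lemmas 1 and 2 with $\rho=1/2$, and fix a small $\delta$. Let $D\ge\kappa$ be prime, $d=\kappa D+1$ and $t=\log^2d$.

This time, the regressor consists of a constant coordinate and an array $B\in\{\pm1\}^{\kappa\times D}$. A secret $\iota\in\mathbb F_D^\kappa$ selects the hidden bits $x_i=B_{i,\iota_i}$. Give $B$ the density $\mu(x)$ and $y$ the conditional mean $f(z(x))$. For large $D$, this is an instance of size $d$.

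Let $P_0$ be the law under which $B$ is uniform and $y\sim\mathrm{Bernoulli}(c)$ is independent of $B$. By (6) and (8), the instance is within total variation distance $\Delta$ of the law with $P_0$-density $1+q_\iota$, where

$$q_\iota=\mu(x)-1+H(x)\frac{y-c}{c(1-c)}.$$

Every monomial of $q_\iota$ contains at least $K$ selected entries of $B$, and $\|q_\iota\|_{L^2(P_0)}=O(1)$.

Restrict to the $D^K$ secrets obtained by evaluating polynomials of degree below $K$ at $\kappa$ distinct points of $\mathbb F_D$. Two such secrets agree in fewer than $K$ positions. Their functions $q_\iota$ share no monomial and are therefore orthogonal.

Let $\tau=d^{-K/3}$, so that $\Delta\le\tau/2$ for large $D$. By Bessel's inequality, a query $G$ satisfies $|\mathbb E_{P_0}Gq_\iota|>\tau/2$ for only $O(\tau^{-2})$ secrets. For all other secrets, $\mathbb E_{P_0}G$ is a valid answer.

Fix the algorithm's randomness and answer every query according to $P_0$. Its output $\hat f$, which we may clip to $[0,1]$, does not depend on the secret. Append the query $(\hat f-c)(y-c)$, whose $P_0$-mean is zero. All answers are valid except for

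$$O(d^{K/4}\tau^{-2})=O(d^{11K/12})=o(D^K)$$

secrets. For each remaining secret, writing $f$ for the true conditional mean,

$$\mathbb E(\hat f-f)^2\ge\mathbb E(f-c)^2-2\,\mathbb E[(\hat f-c)(y-c)]\ge\mathbb E_\mu(\bar f-c)^2-o(1).$$

Take $\varepsilon=\frac12\mathbb E_\mu(\bar f-c)^2$, which is a positive constant. Averaging over the algorithm's randomness gives a secret on which it fails with probability $1-o(1)$. ∎

## B AUXILIARY RESULTS AND VERIFICATION OF EXAMPLES

**Lemma 4.**

*(a) (Stiemke, 1915.) If a subspace of $\mathbb R^N$ contains no nonzero nonnegative vector, then its orthogonal complement contains a strictly positive vector.*

*(b) (Minsky and Papert, 1969.) The average of a polynomial $p$ over $\{b\in\{\pm1\}^Q:\sum_ib_i=j\}$ is a polynomial in $j$ of degree at most $\deg p$.*

**Condition verification.** In every example, $h$ is a nonzero multiple of $e^u-v$ or $u_+-v$. Both have zero sets of measure zero. To complete part 3 of Assumption 1, suppose that $ph\ge0$ on $W$.

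Let $h=e^u-v$. For $-1<u<0$, the function $h$ changes sign across $(u,e^u)$, so $p(u,e^u)=0$. The functions $u^ie^{ju}$ are linearly independent on every interval. Hence $p=0$.

Let $h=u_+-v$, and suppose that $p\ne0$. Write $p=v^jq(u,v)$ with $q(u,0)\not\equiv0$. Near a point $(u,0)$ with $u<0$ and $q(u,0)\ne0$, we have $h=-v$, so $j$ is odd. Near such a point with $u>0$, we have $h>0$, so $j$ is even. This is a contradiction.

For parts 1 and 2, let $\varphi$ be the standard normal density. The smooth activations have the following tails as $z\to-\infty$.

| Activation | Asymptotic form of $F(z)$ | Scale $L(z)$ |
|---|---|---|
| Logistic, softplus | $e^z$ | $1$ |
| SiLU | $ze^z$ | $1$ |
| $\Phi$ | $-\varphi(z)/z$ | $-1/z$ |
| $\mathbb E\,S(z+e)=\int_{z-1}^z\Phi$ | $\varphi(z)/z^2$ | $-1/z$ |
| GELU | $-\varphi(z)$ | $-1/z$ |

In each case,

$$\frac{F(z+L(z)u)}{F(z)}\longrightarrow e^u\qquad\text{as }z\to-\infty.\tag{13}$$

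The table also shows that, for small $\delta$, the equation $|F(z_\delta)|=\delta$ has a solution with $z_\delta\to-\infty$ and $|z_\delta|=O(\log(1/\delta))$. This gives the norm bound in part 1 for all maps below.

**Example 1.** Take $c=1-a$ and $g=(-1,1)$. Since $a>1/2$, there is $z^*$ with $aF(z^*)=1-a$ and $F'(z^*)>0$. For the smooth activations, set

$$A_\delta(u,v)=\Big(z^*-\frac{(1-a)\delta v}{aF'(z^*)},\ z_\delta+L(z_\delta)u\Big).$$

Differentiability at $z^*$ and (13) give $h=(1-a)(e^u-v)$. For $F=S$, replace the second coordinate by $\delta u$, which gives $h=(1-a)(u_+-v)$.

All four activations satisfy $F(z)\le C_1e^z$ and $1-F(z)\le C_1e^{-z}$ for a constant $C_1$. Therefore

$$|f(z+tg)-c|\le F(z_1-t)+1-F(z_2+t)\le C_1(e^{z_1}+e^{-z_2})e^{-t},$$

and part 2 follows from the norm bound.

**Example 2.** Take $c=1/2$. For ReLU, let $A_\delta(u,v)=\delta(u,1,1+v)$ and $g=-(1,1,1)$. Then $h_\delta=u_+-v$. The quantity in part 2 is at most $2\delta$ and vanishes for $t\ge2\delta$.

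For the other activations, let $\epsilon\in\{\pm1\}$ be the sign of $F$ near $-\infty$. Since $F'(1)>0$, we may set

$$A_\delta(u,v)=\Big(z_\delta+L(z_\delta)u,\ 1,\ 1+\frac{\epsilon\delta v}{F'(1)}\Big),\qquad g=-(2,2,2).$$

By (13), $h=\epsilon(e^u-v)$. Part 2 follows from the global bound $|F(z)|\le C_1e^{z/2}$.

**Example 3.** Take $c=1/2$, $g=-(1,1,0,1)$ and

$$A_\delta(u,v)=\Big(\log\delta+u,\ \tfrac12\log\delta,\ 0,\ \tfrac12\log\delta+\sqrt\delta\,v\Big).$$

When $z_3=0$,

$$f(z)-\frac12=\frac{e^{z_1}+e^{z_2}-e^{z_4}}{2(2+e^{z_1}+e^{z_2}+e^{z_4})}.$$

At $A_\delta(u,v)$, the numerator is $\delta(e^u-v)+o(\delta)$ and the denominator tends to $4$. Thus $h=(e^u-v)/4$. Adding $tg$ multiplies the numerator by $e^{-t}$ and leaves the denominator at least $4$, which proves part 2. ∎
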